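# Study of Sublinear Delay Variance in Finite-Buffer Line Networks with Identical Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a line of $h$ independent links with a common erasure probability $\varepsilon$, hop-by-hop acknowledgements, first-come first-serve relays and a saturated source. If hop delays are treated as independent, the variance of the end-to-end delay is at least linear in $h$ for every choice of buffers. We show that buffer sizes alone can make the true steady-state variance much smaller. An explicit allocation has variance $\Theta(h^{2/3})$, at a throughput tending to $(1-\sqrt\varepsilon)/(1+\sqrt\varepsilon)$. For any fixed rate below $1-\varepsilon$ and large $h$, a second allocation supports that rate with variance $O(h^{1-c_0})$, where $c_0>0$ is an absolute constant that we do not compute. Both have the least mean delay possible at their throughput, to first order. Finally, we prove that no stationary ergodic traffic shaping beats the exponent $2/3$ on a line with large buffers and an unlimited entry buffer, provided that the rate is bounded below and the mean delay is linear.

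## I. Introduction

A receiver that plays out a stream must absorb the variation in packet delay. On a long path, every hop adds its own random retransmissions and queueing. It is therefore natural to expect the delay variance to be proportional to the number of hops, with buffer sizes affecting only the constant. We ask whether memory allocation can change the order of growth.

Vellambi, Torabkhani and Fekri [1] estimate the delay distribution of a finite-buffer line by convolving per-hop distributions. In an eight-hop simulation they observe that this overstates the variance. They also study how the placement of memory affects throughput and mean delay. Their variance estimate is at least $h\varepsilon/(1-\varepsilon)^2$ for every allocation. For unlimited buffers and Bernoulli arrivals, hop delays are indeed independent, by the discrete Burke property [2]. For unit buffers throughout, their joint law is a stationary measure of percolation on a strip [3]. In the continuous-time version of that line, the number of stored packets has linear variance [4].

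Long tandems have also been studied through last-passage percolation, which gives first-order limits with and without blocking [5]–[7]. Cube-root fluctuations are known for unlimited buffers when the input is an initial backlog [8] or a prescribed, sufficiently regular profile [9]. Our source has no clock to provide such a profile. Any regularity must be produced by the lossy links themselves, and the delay incurred in producing it counts. Finite buffers are known to smooth traffic: one large balanced buffer multiplies the output variance rate by $2/3$ [10], [11], and $\ell$ unit buffers reduce it to order $\ell^{-1/2}$ in continuous time [12]. We know of no earlier allocation with sublinear delay variance.

We split the line into a short *head*, which paces the traffic by blocking, and a long *tail*, which almost never blocks. Heuristically, a head of $\ell$ unit buffers leads to variance $\ell+h/\sqrt\ell$, which suggests $\ell=h^{2/3}$. For identical links, fixed $\varepsilon$ and large $h$, we prove the following.

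1. Unit buffers at about the first $h^{2/3}$ nodes, and $\lceil\log^2h\rceil$ packets elsewhere, give delay variance $\Theta(h^{2/3})$ (Theorem 1).
2. A nested head gives variance $O(h^{1-c_0})$ at a throughput above any fixed $R<1-\varepsilon$ (Theorem 2). Both allocations have first-order optimal mean delay for their throughput (Corollary 1).
3. Consider a tail of $r$ links, with equal buffers of at least $\log^2r$ packets, entered through an unlimited buffer. Every independent stationary ergodic input with rate bounded below and mean delay $O(r)$ has delay variance $\Omega(r^{2/3})$ (Theorem 3).

We do not prove a lower bound over all allocations.

Section II gives the model. Section III analyzes tails and heads separately, and Section IV joins them. Section V presents the allocations, Section VI the lower bounds, and Section VII our conclusions.

## II. Problem Statement and Network Model

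We use the model of [1]. Link $i$ joins $v_{i-1}$ to $v_i$ for $1\le i\le h$, and relay $v_i$ stores at most $m_i\ge1$ packets. The indicators $X_i(t)$ that link $i$ does not erase in epoch $t$ are independent with mean $p=1-\varepsilon\in(0,1)$. The source $v_0$ always has a packet, and the destination $v_h$ never blocks. In each epoch, every nonempty node sends its oldest packet. The packet is accepted if it is not erased and the receiver has room after its own transmission.

The number $H_i(t)$ of packets accepted over link $i$ by epoch $t$ thus satisfies
$$H_i(t)=\min\{H_i(t-1)+X_i(t),\ H_{i-1}(t-1),\ H_{i+1}(t)+m_i\}.\tag{1}$$
Terms referring to nonexistent links or packets are always omitted.

The network starts empty. Let $T(n,i)$ be the epoch in which packet $n$ is accepted over link $i$. The throughput $C$ satisfies $\mathbb ET(n,i)/n\to1/C$. The delay of packet $n$, counted from its first transmission, is
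$$D_n=T(n,h)-T(n-1,1).$$
The steady-state delay $D$ has the limiting average of the laws of the $D_n$. This limit exists with all its moments, because the occupancies at the epochs $T(n-1,1)$ form a finite Markov chain that determines the law of $D_n$. Our problem is to choose the $m_i$ so that $\operatorname{Var}D$ is small.

We write $Y=O_*(y)$ if $\|Y\|_q=O(y)$ for every fixed $q$, and $Y\le O_*(y)$ if this holds for the positive part of $Y$. An event is *negligible* if its probability is $O(h^{-q})$ for every $q$. Constants, including a generic $c>0$, may depend on $\varepsilon$ and other fixed parameters, but not on $h$ or $n$.

## III. Finite-Buffer Analysis

### 1) Path Modeling of the Crossing Times

Let $w(n,i)$ count the trials that packet $n$ needs on link $i$ once it is first in line and $v_i$ has room. Reveal the $X_i(t)$ by increasing $t$, and within an epoch by decreasing $i$. Whether a variable is such a trial, and for which packet, is known before it is revealed. Hence the $w(n,i)$ are independent, with $\Pr[w=k]=p\varepsilon^{k-1}$ for $k\ge1$, and
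$$T(n,i)=w(n,i)+\max\{T(n-1,i),\ T(n,i-1),\ T(n-m_i,i+1)-1\},\tag{2}$$
where an empty maximum is zero.

Call $n$ the column and $i$ the row of the site $(n,i)$. A *path* takes right steps, up steps, and *blocking steps* $(n,i+1)\to(n+m_i,i)$. Its weight is the sum of $w$ over its sites, minus its number of blocking steps. By (2), $T(n,i)$ is the largest weight of a path from $(1,1)$ to $(n,i)$; compare [5], [7]. Successive blocking steps give
$$T(n,1)\ge T(n-m_1-\dots-m_{i-1},\,i).\tag{3}$$

Also, $T(n,h)-T(j,h)$ is at most the total weight of columns $j+1,\dots,n$. With (3), this makes every difference of crossing times used in Sections IV and V at most $O_*(h^{O(1)})$. We may therefore discard negligible events in moment estimates.

### 2) Estimates for Unlimited Buffers

In an array of $r$ rows with all buffers equal to $b$, let $G_b(k,r)$ be the largest weight of a path from $(1-k,1)$ to $(0,r)$. It increases with $k$. Let $G=G_\infty\le G_b$ be the version without blocking steps, and put
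$$\gamma(k,r)=\frac{k+r+2\sqrt{\varepsilon kr}}{p},\qquad d(\mu)=\frac{\mu-1}{p\mu-1}.$$
For $\mu>1/p$, completing the square gives
$$\gamma(k,r)-\mu k=r\,d(\mu)-\Big(\mu-\frac1p\Big)\Big(\sqrt k-\frac{\sqrt{\varepsilon r}}{p\mu-1}\Big)^2.\tag{4}$$

We use three known facts. Let $\mathrm{Geo}(x)$ be the law $(1-x)x^j$, $j\ge0$. Facts F2 and F3 hold uniformly for $k/r$ in a compact subset of $(0,\infty)$.

**F1** (Burke property; see [2]). Let $\varepsilon<x<1$. Feed unlimited buffers with independent spacings $1+\mathrm{Geo}(x)$, of mean $\mu$. Independent hop delays $1+\mathrm{Geo}(\varepsilon/x)$, of mean $d(\mu)$, are preserved from one packet to the next and form the steady state.

**F2.** $G(k,r)=\gamma(k,r)+O_*(r^{1/3})$.

**F3.** For every $\Lambda$, $\Pr[G(k,r)\ge\gamma(k,r)+\Lambda r^{1/3}]\ge c(\Lambda)>0$ for large $r$.

F1 holds because the minimum of independent $\mathrm{Geo}(x)$ and $\mathrm{Geo}(\varepsilon/x)$ variables is $\mathrm{Geo}(\varepsilon)$ and is independent of their difference. F3 follows from Tracy–Widom convergence along arbitrary sequences of slopes [13, Thm. 1.1]. The lower half of F2 follows from [14, Thm. 1.1], which gives $\Pr[G\le\gamma-tr^{1/3}]\le e^{-ct^3}$ for $t_0\le t\le\delta r^{2/3}$, uniformly in the slope.

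For a uniform upper half of F2, we recall the argument of [15]. Let $x'=xe^\lambda<1$. Give a packet arriving at time zero independent hop delays $1+\mathrm{Geo}(\varepsilon/x')$, and let $k$ more packets follow at spacings $1+\mathrm{Geo}(x)$. The last exit time dominates $G(k,r)$ and is a sum of $k$ spacings and $r$ hop delays. Tilting the spacings from $x$ to $x'$ and using F1 gives
$$\mathbb Ee^{\lambda(G-k-r)}\le\Big(\frac{1-x}{1-x'}\Big)^k\Big(\frac{1-\varepsilon/x'}{1-\varepsilon/x}\Big)^r=\exp\int_x^{x'}\Big(\frac{ku}{1-u}+\frac{r\varepsilon}{u-\varepsilon}\Big)\frac{du}u.$$
The last bracket has minimum $\gamma-k-r$. Taking $x$ to be the minimizer and $\lambda=r^{-1/3}$ gives $\mathbb Ee^{\lambda(G-\gamma)}=O(1)$.

### 3) A Tail with Large Buffers

**Lemma 1.** For every $\mu'>1/p$ there are $\kappa,c>0$ such that the following holds in an array with any number of rows. If $b\ge\kappa$ and $k\ge\kappa s$, then with probability at least $1-e^{-ck}$, all paths from $(1-k,1)$ to $(0,s)$ weigh at most $\mu'k$.

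*Proof.* Such a path has at most $k/\kappa$ blocking steps, $2k/\kappa$ up steps and $(1+3/\kappa)k$ sites. There are at most $e^{\delta k}$ of them, where $\delta\to0$ as $\kappa\to\infty$. Apply Chernoff's bound to each. ∎

**Lemma 2.** Fix $\kappa\ge1$ and $\eta>0$. If $r=\Theta(h)$, $r/\kappa\le k_0\le\kappa r$ and $\log^2h\le b\le\infty$, then
$$\max_{1\le k\le\kappa r}\Big[G_b(k,r)-\gamma(k,r)-\eta\frac{(k-k_0)^2}r\Big]\le O_*(h^{1/3}).$$

*Proof.* We first deduce the lemma from the bound
$$G_b(k,r)\le\gamma(k,r)+O_*(h^{1/3})\quad\text{for }k,r=\Theta(h).\tag{5}$$
Take $k'=\lceil\delta r\rceil<k_0$, with $\delta$ so small that $\gamma(k',r)-\gamma(0,r)\le\eta(k_0-k')^2/r$. The terms with $k\le k'$ are then at most $G_b(k',r)-\gamma(k',r)$.

Split $[k',\kappa r]$ into intervals of length about $r^{2/3}$. In an interval with right end $k_1$, let $G_b-\gamma$ attain its maximum $Y$ at $\hat k$. Add $r$ independent rows below the array. Let $G'$ be the largest weight of a path without blocking steps across these rows, from column $1-2k_1$ to column $1-\hat k$. Then $G'+G_b(\hat k,r)$ is at most a copy of $G_b(2k_1,2r)$. Since $\hat k$ is independent of the new rows, F2 and (5) give
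$$Y\le2\gamma(k_1,r)-\gamma(2k_1-\hat k,r)-\gamma(\hat k,r)+O_*(h^{1/3})\le O_*(h^{1/3}).$$
On the $j$th interval from $k_0$, for $j\ge2$, the quadratic penalty is at least $y_j=cj^2h^{1/3}$. Summing $\mathbb E(Y-y_j)_+^q\le\mathbb EY_+^{q+1}/y_j$ over the intervals completes the deduction. By F2, the lemma now holds for $b=\infty$.

It remains to prove (5) for finite $b$, say at $k=k_0$. Feed $r$ unlimited buffers, using the same weights, with the steady-state input of F1 of mean spacing $\mu=\partial_k\gamma(k_0,r)$. Let $\hat T$ be the crossing times, with arrivals in row $0$, and put $\hat a_k=\hat T(0,0)-\hat T(1-k,0)$.

Off a negligible event, all hop delays in columns $1-k_0,\dots,0$ are at most $b$. In these columns,
$$\hat T(j-b,i+1)-1\le\hat T(j-b,i)+b-1\le\hat T(j-1,i),\tag{6}$$
so $\hat T$ also obeys the recursion with blocking steps. Therefore
$$G_b(k_0,r)\le\hat T(0,r)-\hat T(1-k_0,0)=\max_{k\ge1}[G(k,r)-\hat a_k]+\hat a_{k_0}.$$
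By Lemma 1, off a negligible event, the terms with $k>\kappa'r$ are negative for a constant $\kappa'$, while the first term is positive. For $k\le\kappa'r$ and some $\eta'>0$,
$$\gamma(k,r)\le\gamma(k_0,r)+\mu(k-k_0)-2\eta'(k-k_0)^2/r.$$
Half of this parabola absorbs $G-\gamma$ up to $O_*(h^{1/3})$, by the case $b=\infty$. The other half absorbs the centered random walk $\hat a_k-\hat a_{k_0}-\mu(k-k_0)$, whose largest modulus on $|k-k_0|\le jr^{2/3}$ is $O_*(\sqrt j\,h^{1/3})$ by Doob's inequality. This proves (5). ∎

### 4) A Head with Unit Buffers

Consider an isolated line of $\ell\ge2$ links with unit buffers. The first term of the maximum in (2) is then dominated by the others. Put
$$\nu=\frac1{1-\sqrt\varepsilon},\qquad \mu_1=2\nu-1,\qquad \Psi(n,i)=T(n,i)-\mu_1n-\nu i.$$
Then (2) becomes
$$\Psi(n,i)=w(n,i)-\nu+\max\{\Psi(n,i-1),\Psi(n-1,i+1)\}.\tag{7}$$

Call $2n+i$ the *level* of $(n,i)$. In each step, a *walk* advances one level and changes its row by $\pm1$. Extend the weights independently to rows outside the strip $1\le i\le\ell$. Let $L(u,v)$ be the largest sum of $w-\nu$ over a walk from $u$ to $v$, with $u$ excluded. Let $L^\circ$ be the same maximum over walks in the strip. Both are superadditive.

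If $u$ and $v$ are $s$ levels and $y\le s/2$ rows apart, F2 gives
$$L(u,v)=-\frac{\sqrt\varepsilon}p\Big(s-\sqrt{s^2-y^2}\Big)+O_*(s^{1/3}).\tag{8}$$
Call the pair *flat* if also $y\le s^{2/3}$. Then $L(u,v)=O_*(s^{1/3})$.

The next lemma adapts to geometric weights an estimate of Basu, Sidoravicius and Sly [16]. Its chaining argument, and the device of extending paths used above, come from their work.

**Lemma 3.** Let $S$ be an integer with $4\ell^{3/2}\le S=O(\ell^{3/2})$. Then $\max|L^\circ(u,v)|=O_*(\sqrt\ell)$, where the maximum is over strip sites $u$ at a given level $s_0$ and $v$ at levels in $[s_0+2S,s_0+3S]$.

*Proof. Step 1.* Let $z$ lie in the middle third of the strip. We claim that
$$\max_v\,(-L(z,v))\le O_*(\sqrt\ell),\tag{9}$$
where $v$ ranges over the strip sites between $4\ell^{3/2}$ and $O(\ell^{3/2})$ levels after $z$.

Let $J$ be largest with $4^{J+2}\le\ell$. For $1\le j\le J$, let $\Gamma_j$ consist of the sites whose level is a multiple of $8^j$ and whose row is a multiple of $4^j$ in $[4^j,\ell-4^j]$. Put $u_0=v$. By a fixed rule, choose $u_j\in\Gamma_j$ within $2\cdot4^j$ rows of $u_{j-1}$ and between $8\cdot8^j$ and $9\cdot8^j$ levels before it. The pairs $(u_j,u_{j-1})$ and $(z,u_J)$ are flat.

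As $v$ varies, at most $O(32^{J-j})$ pairs $(u_j,u_{j-1})$ occur, and $O(1)$ pairs $(z,u_J)$. By superadditivity, the positive part of the left side of (9) has $L^q$ norm
$$O\Big(\sum_{j\le J}2^j\,32^{(J-j)/q}\Big)=O(2^J)\qquad(q>5).$$
This proves (9). The same argument applies to $L(v,z)$ for sites $v$ before $z$.

*Step 2.* Let $(u,v)$ be flat and $s$ levels apart, and let $t\ge1$. We claim that, for every $q$, a maximal walk strays $ts^{2/3}$ rows from the interval between the rows of $u$ and $v$ with probability $O(t^{-q})$.

Consider either row at distance $\lceil ts^{2/3}\rceil$ from that interval. If a walk from $u$ to $v$ can visit it, it is within $s$ rows of both. Take sites $z^-$ and $z^+$ in this row, about $2s$ levels before $u$ and after $v$ respectively. If a maximal walk visits the row at $z$, then
$$L(u,v)\le L(u,z^+)+L(z^-,v)-L(z,z^+)-L(z^-,z).$$
Apply (8) to the first two terms. Apply Step 1, in a strip of width $\Theta(s^{2/3})$ about this row, to the last two. The right side is then at most $-ct^2s^{1/3}+O_*(s^{1/3})$, simultaneously for all $z$. Since $L(u,v)=O_*(s^{1/3})$, Markov's inequality proves the claim.

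*Step 3.* Fix $\theta>0$. For a flat pair, let $L^\theta$ restrict the walk to within $1+\theta s^{2/3}$ rows of the above interval. We claim that $-L^\theta(u,v)\le O_*(s^{1/3})$.

As $-L^\theta\le\nu s$, it suffices to bound $\Pr[-L^\theta>ts^{1/3}]$ for large integers $t\le\nu s^{2/3}$. Cut the segment from $u$ to $v$ into $t$ nearly equal flat pieces. By Step 2, their maximal walks all obey the restriction, except with probability $O(t^{-q})$ for every $q$. Their total weight is $O_*(t^{2/3}s^{1/3})$. The required probability therefore decays faster than any power of $t$.

*Step 4.* Repeat Step 1 with $L^\theta$. For $j\ge2$, both $u_j$ and $u_{j-1}$ are at least $4^{j-1}-1$ rows from the boundary rows. The sites $z$ and $u_J$ are at least $c\ell$ rows from them. For small fixed $\theta$, all these walks therefore lie in the strip. Join $u_1$ to $u_0$ by any walk in the strip, at bounded cost. This proves (9), and its reversed form, for $L^\circ$.

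Finally, take sites $z^-,z,z^+$ at the center of the strip, at levels $s_0-S$, $s_0+S$ and $s_0+4S$. Then
$$L^\circ(u,z)+L^\circ(z,v)\le L^\circ(u,v)\le L(z^-,z^+)-L(z^-,u)-L(v,z^+),$$
and (8) and (9) bound both sides. ∎

### 5) A Head with Nested Buffers

Higher throughput requires larger buffers in the head, and then (8) is not available. We use the smoothing effect of a balanced node instead. Consider any isolated line with $\ell\ge1$ links, total memory $M$ and throughput $C$.

**Lemma 4.** There is $\sigma\in(0,\frac12]$ and, for each initial state, a martingale $Z$ with $Z_0=0$ and increments bounded by $1$, such that:

(a) the flow over any link in the first $t$ epochs is within $2M$ of $Ct+Z_t$;

(b) under the same erasures, the martingales of two initial states differ by at most $2M$;

(c) $\big|\,\|Z_t\|_2-\sigma\sqrt t\,\big|\le2M$;

(d) $\max_{s\le t}|Z_s|=O_*(\sigma\sqrt t+M+1)$, with constants depending only on $q$.

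*Proof.* Represent a state by a vector $H$ with occupancies $H_i-H_{i+1}$. The occupancy chain is finite and ergodic, so
$$\Phi(H)=\lim_{t\to\infty}\big(\mathbb E[H_\ell(t)\mid H(0)=H]-Ct\big)$$
exists. Subtract a constant so that $\Phi(\mathbf 0)=0$. The update (1) is monotone and commutes with adding constants, so $\Phi$ is monotone and $\Phi(H+\mathbf 1)=\Phi(H)+1$.

Put $Z_t=\Phi(H(t))-\Phi(H(0))-Ct$. This is a martingale with increments in $[-C,1-C]$. The inequalities $H_\ell\mathbf 1\le H\le(H_\ell+M)\mathbf 1$ and monotonicity give (a) and (b).

From a stationary state, $\mathbb EZ_t^2=\sigma^2t$ with $\sigma^2\le1/4$. Together with (b), this gives (c). If $\sigma$ were zero, (a) would rule out long runs in which every link erases, so $\sigma>0$.

Let $y=\sigma\sqrt t+2M$. From any state, $\Pr[\max_{s\le t}|Z_s|\ge2y]\le1/4$ by Kolmogorov's inequality. The strong Markov property gives $\Pr[\max_{s\le t}|Z_s|\ge j(2y+1)]\le4^{-j}$, and hence (d). ∎

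The constant $2/3$ below is that of [10], [11]. To iterate it, we need it to hold uniformly over all lines.

**Lemma 5.** Join two copies of a line through a node with buffer $m$, and let $\sigma',C'$ belong to the resulting line. As $m/(M+1)\to\infty$, uniformly over the original line,
$$\frac{\sigma'^2}{\sigma^2}\to\frac23,\qquad\frac{m(C-C')}{\sigma^2}\to1.$$

*Proof.* Take any sequence of lines and buffers with $m/(M+1)\to\infty$, started empty. Let $F_1$ be the output of the left copy and $F_2$ the intake of the right copy, each run in isolation with the same erasures. Measure time in units of $m^2/\sigma^2$ and packets in units of $m$.

*Free flows.* Choose a block length $t_0$ with $M+1\ll\sigma\sqrt{t_0}\ll m$. By Lemma 4, each block increment of $Z$ has conditional variance $(1+o(1))\sigma^2t_0$. The oscillation within a block has conditional fourth moment $O(\sigma^4t_0^2)$. By the martingale invariance principle, the rescaled processes $F_i(t)-Ct$ converge to independent standard Brownian motions $B_1,B_2$. By Skorokhod's representation, we may assume almost sure, locally uniform convergence.

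*Reflection.* In the joined line, put $U=F_1-H_\ell$ and $V=F_2-H_{\ell+1}$. The middle node holds $N=F_1-F_2-U+V$ packets. On any interval, compare each half with an isolated copy started from its current state. Monotonicity and Lemma 4(a,b) give the following, up to an error $O(M+1)$ that does not depend on the interval:

- $U$ and $V$ are nondecreasing;
- $U$ is constant while $N<m$, and $V$ is constant while $N>0$.

Measure a rise of $N$ from the last time it was at most its starting value. After that time $N>0$, so the rise is at most that of $F_1-F_2$, plus $O(M+1)$. Falls are symmetric. Thus the rescaled $N$ is asymptotically equicontinuous. On a short interval it cannot meet both boundaries, so one of $U,V$ is nearly constant and the other is determined by $N$ and $F_1-F_2$. Hence $U$ and $V$ are asymptotically equicontinuous too.

Every limit solves the two-sided reflection problem $x=B_1-B_2-U+V\in[0,1]$, whose solution is unique [17]. So the rescaled $H_{\ell+1}(t)-Ct$, which we call $Y$, converges to $Y_\infty=B_2-V$. By Itô's formula,
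$$Y_\infty(u)+x(u)-\tfrac12x(u)^2=-u+\int_0^u(1-x)\,dB_1+\int_0^ux\,dB_2.$$
The stationary law of $x$ is uniform. Thus $\mathbb EY_\infty(u)=-u+O(1)$ and $\operatorname{Var}Y_\infty(u)\sim2u/3$ as $u\to\infty$.

*Rates.* Fix $u$ and put $\rho=\sigma'/\sigma$. The joined line eventually has memory at most $2m$. By Lemma 4, with absolute constants, $Y(u)$ has

- mean $(1+o(1))\,u\,m(C'-C)/\sigma^2+O(1)$;
- standard deviation $(1+o(1))\rho\sqrt u+O(1)$;
- centered $L^4$ norm $O(\rho\sqrt u+1)$.

If $\rho$ were unbounded, the Paley–Zygmund inequality for the squared difference of two independent copies of $Y(u)$ would contradict tightness. So $\rho$ is bounded, and the mean and variance of $Y(u)$ converge to those of $Y_\infty(u)$. Letting $u\to\infty$ gives both limits. ∎

## IV. Packet Delay Distribution

We now join a head of $\ell$ links, $2\le\ell\le h/2$, to a tail of $r=h-\ell$ links. The head has memory at most $h$, and its last buffer $m_{\ell-1}=m_*$ is a fixed constant. Every $m_i$ with $i\ge\ell$ equals $b=\lceil\log^2h\rceil$. Throughout, $n\ge h^3$. We first show that the tail almost never blocks the head.

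**Lemma 6.** There is a constant $\mu_0>1/p$ such that, in the full line and in the isolated head,
$$\Pr[T(j+k,\ell)-T(j,\ell)\le\mu_0k]=O(e^{-ck}).\tag{10}$$
Off a negligible event, rows $1,\dots,\ell$ obey the recursion of the isolated head in all columns of $[n-h^2,n]$.

*Proof.* A path can go from $(j,\ell)$ to $(j+m_*,\ell)$ by right steps, or by one blocking step and one up step. The better of these routes adds mean weight strictly above $m_*/p$. Successive blocks are independent, so Chernoff's bound gives (10).

Split paths at their last visit to row $\ell$. Then $T(j,\ell+1)-T(j,\ell)$ is the maximum over $k$ of the best weight in the tail from $(j+1-k,\ell+1)$ to $(j,\ell+1)$, minus $T(j,\ell)-T(j+1-k,\ell)$. Fix $\mu'\in(1/p,\mu_0)$. By Lemma 1 and (10), except with probability $O(e^{-cb})$, the terms with $k\ge\lfloor b/\mu'\rfloor$ are negative and the others are at most $b$. A union bound over $j$, and the argument in (6), show that the blocking term in row $\ell$ can be dropped. ∎

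Let $\mu$ lie in a fixed compact subset of $(1/p,\infty)$, let $d_0=O(h)$, and let $h^{1/3}\le\Delta\le h$. We say that the head *paces with error $\Delta$* if, for every fixed $\kappa$, there is $\Xi=O_*(\Delta)$ such that off a negligible event
$$|T(n+1-k,\ell)-T(n-1,1)-d_0+\mu k|\le\Xi\quad\text{for }1\le k\le\kappa h.\tag{11}$$

**Lemma 7.** If the head paces with error $\Delta$, then
$$D_n=d_0+r\,d(\mu)+O_*(\Delta),\qquad 1/C=\mu+O(\Delta/h).$$

*Proof.* Splitting paths at row $\ell$ gives
$$D_n=\max_{1\le k\le n}\,[\,T(n+1-k,\ell)-T(n-1,1)+G_b(k,r)\,],$$
where $G_b$ uses the weights of the tail and ends at $(n,h)$. By Lemma 1 and (10), off a negligible event, the terms with $k>\kappa r$ are smaller than the first term, for a large constant $\kappa$.

Let $k_0=\lfloor\varepsilon r/(p\mu-1)^2\rfloor$, and enlarge $\kappa$ so that $r/\kappa\le k_0\le\kappa r$. The upper bound on $D_n$ follows from (11), (4) and Lemma 2. The term $k=k_0$ gives
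$$D_n\ge d_0+r\,d(\mu)+G(k_0,r)-\gamma(k_0,r)-\Xi-O(1),\tag{12}$$
and F2 gives the lower bound.

Finally, (11) at $k=1$ and $k=h$ gives $\mathbb E[T(n,\ell)-T(n+1-h,\ell)]=\mu(h-1)+O(\Delta)$. Averaging over $n$ gives the throughput. ∎

## V. Results on Memory Allocation

Each of the following allocations uses $O(h\log^2h)$ packets of memory in total.

**Theorem 1.** Fix $\varepsilon\in(0,1)$ and let $\ell=\lceil h^{2/3}\rceil$. Take $m_i=1$ for $i<\ell$ and $m_i=\lceil\log^2h\rceil$ for $i\ge\ell$. As $h\to\infty$,
$$\operatorname{Var}D=\Theta(h^{2/3}),\qquad C=\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}+O(h^{-2/3}).$$

*Proof.* Fix $\kappa\ge1$. Apply Lemma 3 with $S=\lceil5\kappa h\rceil$ and $s_0=2n+\ell-3S$, and let $\Xi_0=O_*(h^{1/3})$ be the maximum in that lemma. The sites $(n-1,1)$ and $(n+1-k,\ell)$, for $1\le k\le\kappa h$, have levels in $[s_0+2S,s_0+3S]$. By Lemma 6 and (7), off a negligible event, each such site $v$ satisfies
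$$\Psi(v)=\max_u[\Psi(u)+L^\circ(u,v)],$$
where $u$ ranges over the strip at level $s_0$. All these values lie within $\Xi_0$ of $\max_u\Psi(u)$. Hence (11) holds with $\mu=\mu_1$, $d_0=\nu(\ell-1)+2\mu_1$ and $\Xi=2\Xi_0$. Since $\mu_1=(1+\sqrt\varepsilon)/(1-\sqrt\varepsilon)>1/p$, Lemma 7 gives the throughput and the upper bound on the variance.

For the lower bound, put $\bar d=d_0+r\,d(\mu_1)$. Choose $\Lambda$ with $|\mathbb ED-\bar d|\le\Lambda h^{1/3}$ and $\Pr[\Xi\le\Lambda h^{1/3}]\ge1/2$. The variable $\Xi$ depends only on the weights of the head, so it is independent of $G(k_0,r)$. By (12) and F3, $\Pr[D_n\ge\bar d+2\Lambda h^{1/3}]\ge c$ for all $n\ge h^3$. The same then holds for $D$, and so $\operatorname{Var}D\ge c\Lambda^2h^{2/3}$. ∎

For this allocation, the convolution estimate overstates the variance by a factor of order at least $h^{1/3}$. We next approach the min-cut rate. Let $2^{e(i)}$ be the largest power of two dividing $i$.

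**Theorem 2.** There are absolute constants $K$ and $c_0>0$ with the following property. Fix $\varepsilon\in(0,1)$, a rate $0<R<p$, and an integer $m_*\ge\max\{K,2/(p-R)\}$. Let $J$ be the largest integer with $(4K^2/3)^J\le h$. Take $m_i=m_*K^{e(i)}$ for $i<2^J$ and $m_i=\lceil\log^2h\rceil$ otherwise. Then, for large $h$,
$$C\ge R,\qquad\operatorname{Var}D=O(h^{1-c_0}).$$

*Proof.* By Lemma 5, whose proof is also uniform in $\varepsilon$, there is $K_0$ such that $m\ge K_0(M+1)$ implies $\sigma'^2\le\frac34\sigma^2$ and $C-C'\le2\sigma^2/m$. Take an integer $K\ge\max\{4,3K_0\}$, and put
$$c_0=\frac{\log(4/3)}{\log(4K^2/3)}<\frac13,\qquad\Delta=h^{(1-c_0)/2}.$$

The line of the first $2^j$ links has memory at most $2m_*K^{j-1}$. The line of the first $2^{j+1}$ links consists of two copies of it, joined through a buffer $m_*K^j$. Every doubling therefore meets the above condition. So the isolated head of $\ell=2^J$ links has $\sigma^2\le(3/4)^J$, and hence $\sigma\sqrt h+M=O(\Delta)$. Its throughput $1/\mu$ is at least
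$$p-\sum_{j\ge0}\frac1{2m_*K^j}\ge\frac{p+R}2.$$
By (10), also $\mu\ge\mu_0$.

We now verify (11). Let $\tau_j(k)$ be the time in which an isolated, empty head delivers $k$ packets, using the weights of the columns after $j$. Its flow equals $k$ at time $\tau_j(k)$. Lemma 4(a,d) shows first that $\tau_j(k)=O(h)$ for $k=O(h)$ off a negligible event, and then that
$$\max_{k=O(h)}|\tau_j(k)-\mu k|=O_*(\Delta).$$
On the event of Lemma 6, induction in (2) gives
$$T(j,1)+\tau_j(k)\le T(j+k,\ell)\le T(j,\ell)+\tau_j(k)\tag{13}$$
for $n-h^2\le j<j+k\le n$. By (3) and (13), for each $j\le n$ with $n-j=O(h)$,
$$0\le T(j,\ell)-T(j,1)\le\tau_{j-M}(M)=O_*(\Delta).$$
Use this last bound at $j=n-1$ and at $j=n-\lceil\kappa h\rceil-2$, and use (13) at the latter value. This gives (11) with $d_0=0$. Lemma 7 completes the proof. ∎

## VI. Throughput and Delay Trade-offs

To first order, the reduction in variance costs nothing in mean delay.

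**Corollary 1.** Every allocation whose throughput $C$ lies in a fixed compact subset of $(0,p)$ has
$$\mathbb ED\ge h\,\frac{1-C}{p-C}-O(h^{1/3}).$$
The allocations of Theorems 1 and 2 have $\mathbb ED=h\frac{1-C}{p-C}+O(h^{2/3})$.

*Proof.* Paths without blocking steps give $T(n,h)\ge T(n-k,1)+G(k,h)$. Averaging over $n$ gives $\mathbb ED\ge\mathbb EG(k,h)-(k-1)/C$. Now apply F2 and (4) with $\mu=1/C$, noting that $d(1/C)=(1-C)/(p-C)$. The second statement follows from Lemma 7, since $\ell$, $d_0$ and $\Delta$ are all $O(h^{2/3})$. ∎

We next show that no pacing, even by a perfect clock, improves on the exponent $2/3$ for a tail that never blocks its input. Let packets arrive at nondecreasing epochs $A=(A_j)_{j\in\mathbb Z}$ at a node with an unlimited buffer. This node is followed by $r$ links with intermediate buffers of size $b$. The steady-state delay of packet $n$ over these links is
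$$W_n=\sup_{k\ge1}[\,G_b(k,r)-(A_n-A_{n+1-k})\,],$$
where the paths end in column $n$.

**Theorem 3.** Fix $\varepsilon$ and $\beta$, and let $\log^2r\le b\le\infty$. Suppose that $A$ has stationary ergodic increments and is independent of the erasures on these links. If $\mathbb E[A_1-A_0]\le\beta$ and $\mathbb EW_0\le\beta r$, then for $r\ge r_0(\varepsilon,\beta)$,
$$\operatorname{Var}W_0\ge\mathbb E\operatorname{Var}(W_0\mid A)\ge c(\varepsilon,\beta)\,r^{2/3}.$$

*Proof.* Write $\gamma(k)=\gamma(k,r)$, and set
$$f(n)=\sup_{j\le n}[A_j+\gamma(n+1-j)].$$
We show that, with probability at least $0.6$, the expression defining $f(0)$ falls off quadratically from its maximizer.

*Distant arrivals.* Put $\bar W_n=\mathbb E[W_n\mid A]$. By F2, for $k_1=\lceil\kappa_1r\rceil$ with a large constant $\kappa_1$,
$$A_n-A_{n-k_1}\ge\mathbb EG(k_1,r)-\bar W_n\ge k_1/p+(10\beta+1)r-\bar W_n.$$
In particular, the mean spacing exceeds $1/p$, so $f(n)$ is attained. Let $j(n)$ be the largest maximizer, and put $k_0=1-j(0)$.

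By the maximal ergodic inequality, with probability at least $0.9$, all initial averages of $\bar W_0,\bar W_{-k_1},\bar W_{-2k_1},\dots$ are at most $10\beta r$. On this event, for a large constant $\kappa$,
$$A_0-A_{1-k}\ge\Big(\frac1p+\frac1{2\kappa_1}\Big)k>\gamma(k)\quad\text{for all }k\ge\kappa r,\tag{14}$$
and so $k_0\le\kappa r$.

*Recent arrivals.* We have $f(1)-f(0)\ge\gamma(k_0+1)-\gamma(k_0)\ge c\sqrt{r/k_0}$. Since $f(n)-A_n$ is stationary, the ergodic theorem gives $\mathbb E[f(1)-f(0)]\le\beta$. After enlarging $\kappa$, we have $k_0\ge r/\kappa$ with probability at least $0.9$.

*Quadratic decay.* Strict concavity of $\gamma$ makes $j(n)$ nondecreasing. Its increments have mean $1$, because $j(n)-n$ is stationary. By the maximal ergodic inequality in both directions, with probability at least $0.8$,
$$|j(s)-j(0)|\le10|s|\quad\text{for all }s\in\mathbb Z.$$

Suppose that all three events hold, and let $1-\kappa r\le j\le0$. Let $s$ be $(j-j(0))/20$ rounded toward zero, and put $j'=j(s)$. Then $j'$ lies between $j(0)$ and $(j+j(0))/2$, and $j,j'\le\min\{0,s\}$. Optimality of $j'$ for $f(s)$ gives
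$$A_j+\gamma(1-j)\le f(0)-\big[\gamma(1-j')-\gamma(1-j)-\gamma(s+1-j')+\gamma(s+1-j)\big].$$
The numbers $s$ and $j-j'$ have the same sign, and $-\gamma''\ge c/r$ on $(0,2\kappa r]$. The bracket is therefore at least $c|s||j-j'|/r$. Hence, for a constant $\eta>0$,
$$A_{1-k}+\gamma(k)\le f(0)-\eta(k-k_0)^2/r+O(1)\quad\text{for }1\le k\le\kappa r.\tag{15}$$

*Conclusion.* Condition on such an $A$. By (14) with Lemma 1, and (15) with Lemma 2 for $h=r$, there is a constant $\Lambda$ such that $W_0\le f(0)-A_0+\Lambda r^{1/3}$ with probability at least $1/2$. On the other hand,
$$W_0\ge f(0)-A_0+G(k_0,r)-\gamma(k_0).$$
By F3, the right side is at least $f(0)-A_0+(\Lambda+1)r^{1/3}$ with probability at least $c$. Thus $\operatorname{Var}(W_0\mid A)\ge cr^{2/3}$ on an event of probability at least $0.6$. ∎

Because the bound is conditional, it survives the addition of any upstream delay that is, jointly with $A$, independent of the erasures in the tail.

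## VII. Conclusions

On a long line of identical erasure links, the placement of memory changes the order of growth of the delay variance. A short head of unit buffers gives order $h^{2/3}$. A nested head gives a power saving while supporting any fixed rate below the min-cut. Neither changes the protocol, and both have first-order optimal mean delay for their throughput.

Two questions remain open. Theorem 3 assumes a tail with large buffers that never blocks its input, so we do not know whether $h^{2/3}$ is the minimum over all allocations. We also do not know whether buffer sizes alone can attain this order at rates close to $1-\varepsilon$.

## References

[1] B. N. Vellambi, N. Torabkhani and F. Fekri, "Study of throughput and delay in finite-buffer line networks," arXiv:1103.1403, 2011.

[2] J. Hsu and P. J. Burke, "Behavior of tandem buffers with geometric input and Markovian output," *IEEE Trans. Commun.*, 1976.

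[3] G. Barraquand, I. Corwin and Z. Yang, "Stationary measures for integrable polymers on a strip," *Invent. Math.*, 2024.

[4] B. Derrida, C. Enaud and J. L. Lebowitz, "The asymmetric exclusion process and Brownian excursions," *J. Stat. Phys.*, 2004.

[5] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, 1991.

[6] F. Baccelli, A. Borovkov and J. Mairesse, "Asymptotic results on infinite tandem queueing networks," *Probab. Theory Related Fields*, 2000.

[7] J. B. Martin, "Large tandem queueing networks with blocking," *Queueing Syst.*, 2002.

[8] K. Johansson, "Shape fluctuations and random matrices," *Comm. Math. Phys.*, 2000.

[9] I. Corwin, Z. Liu and D. Wang, "Fluctuations of TASEP and LPP with general initial data," *Ann. Appl. Probab.*, 2016.

[10] A. W. Berger and W. Whitt, "The Brownian approximation for rate-control throttles and the G/G/1/C queue," *Discrete Event Dyn. Syst.*, 1992.

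[11] Y. Nazarathy and G. Weiss, "The asymptotic variance rate of the output process of finite capacity birth-death queues," *Queueing Syst.*, 2008.

[12] B. Derrida, M. R. Evans and K. Mallick, "Exact diffusion constant of a one-dimensional asymmetric exclusion model with open boundaries," *J. Stat. Phys.*, 1995.

[13] D. Dauvergne, M. Nica and B. Virág, "Uniform convergence to the Airy line ensemble," *Ann. Inst. Henri Poincaré Probab. Stat.*, 2023; arXiv:1907.10160.

[14] J. Baik, P. Deift, K. McLaughlin, P. Miller and X. Zhou, "Optimal tail estimates for directed last passage site percolation with geometric random variables," *Adv. Theor. Math. Phys.*, 2001; arXiv:math/0112162.

[15] E. Emrah, C. Janjigian and T. Seppäläinen, "Right-tail moderate deviations in the exponential last-passage percolation," arXiv:2004.04285, 2020. The underlying identity is due to E. M. Rains.

[16] R. Basu, V. Sidoravicius and A. Sly, "Last passage percolation with a defect line and the solution of the slow bond problem," arXiv:1408.3464, 2014.

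[17] J. M. Harrison, *Brownian Motion and Stochastic Flow Systems*, Wiley, 1985.
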